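# SOCIAL LEARNING UNDER ARBITRARILY TIMED ABSENCES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In asynchronous social learning, agents skip some rounds of communication. The network is known to find the truth when absences are i.i.d. over time, however frequent they are. We ask what can be guaranteed when only the fraction of rounds missed by each agent is known. On every strongly connected graph, the answer is given by two linear programs, with values $\kappa_\circ\le\kappa$. If $\kappa<1$, learning is exponentially fast for every timing of the absences. If $\kappa_\circ<1\le\kappa$, it still occurs in probability, but can be slowed to a quasi-polynomial pace. If $\kappa_\circ\ge1$, some timing prevents it. For adaptive social learning with small step-sizes, $\min\{1,\kappa\}$ is the largest fraction of time for which an agent can be left undecided. On a ring of 99 agents with one informed member, a common absence ratio of 2% can stop learning, and no smaller one can.

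*Index Terms*— Social learning, asynchronous updates, absence ratios, adaptive social learning, network coding.

## 1. INTRODUCTION

Social learning allows agents whose own data cannot identify the true hypothesis to find it by repeatedly pooling beliefs with their neighbors [1–3]. Cemri, Bordignon, Kayaalp, Shumovskaia, and Sayed [4] introduced an asynchronous version in which an absent agent sends nothing but continues to update. They motivated it with the monthly *absence ratios* of Twitter users, and showed that the truth is learned when absences are i.i.d. over time and independent of the data.

An absence ratio records how often a user is away, but not when. Real absences can last for weeks, and those of different users can be related. It is therefore natural to ask which absence ratios guarantee learning regardless of timing. Any ratios below one keep every link in use for a positive fraction of the time, so one might expect them to suffice. They do not, because an absent agent keeps listening, and what it has learned can be overwritten before it speaks again.

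Existing guarantees constrain the timing. The closest is [6]. When every agent is present once in every $M$ rounds, it bounds the learning rate from below by a multiple of $\alpha^{KM}$, where $K$ is the number of agents and $\alpha$ is the smallest weight. This bound vanishes as absences lengthen. The work [7] permits unbounded gaps under arithmetic pooling, but assumes that every agent's influence stays bounded away from zero, which absences can violate. The methods in [8–10] tolerate outages by using different algorithms. On the negative side, examples in [11, 12] show that one-way averaging with growing gaps can fail to reach consensus, and we borrow their device of overwriting one opinion with another. We also use the backward representation of beliefs from [4, 5].

In this work, we answer the question with necessary and sufficient conditions, including the boundary cases (Theorem 1). They depend on the graph and on which agents are informed, but not on the combination weights. The relevant linear program is a known one, although we are not aware of its earlier use in learning or consensus. It is the minimum cost of multicasting with network coding [13], with each agent's absence ratio as its price per transmission.

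For ratios measured over months of $M$ rounds, we replace the bound of [6] by one that does not decay with $M$ when $\kappa<1$, and show that exponential decay is unavoidable when $\kappa_\circ>1$ (Theorem 2). We then treat adaptive social learning (Theorem 3) and absences that depend on the beliefs (Theorem 4). In the last case, the network can be led to a wrong conclusion without the falsified likelihoods used in [14].

**Notation:** Random quantities are in bold. We write $\|x\|$ for the maximum norm, $\langle x,y\rangle=x^\top y$, $y(S)=\sum_{\ell\in S}y_\ell$, and $s^\pm=\max\{\pm s,0\}$. The $k$-th basis vector is $e_k$.

## 2. PROBLEM SETUP

The agents $V=\{1,\dots,K\}$ seek the true hypothesis $\theta^\star$ in a finite set $\Theta$. In round $i$, agent $k$ observes $\boldsymbol\xi_{k,i}\sim L_k(\cdot|\theta^\star)$. The observations are i.i.d. over time and may be dependent across agents. Beliefs follow

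$$\boldsymbol\psi_{k,i}(\theta)\propto L_k(\boldsymbol\xi_{k,i}|\theta)\,\boldsymbol\mu_{k,i-1}(\theta),\tag{1}$$

$$\boldsymbol\mu_{k,i}(\theta)\propto\prod_{\ell\in V}\boldsymbol\psi_{\ell,i}(\theta)^{[A_i]_{\ell k}}.\tag{2}$$

The adaptive strategy [3], with step-size $\delta\in(0,1)$, replaces (1) by

$$\boldsymbol\psi_{k,i}(\theta)\propto L_k(\boldsymbol\xi_{k,i}|\theta)^\delta\,\boldsymbol\mu_{k,i-1}(\theta)^{1-\delta}.\tag{3}$$

The matrix $A_i=A(S_i)$ is determined by the set $S_i$ of absent agents. Write $A(\emptyset)=A=[a_{\ell k}]$, and say that $k$ *listens to* $\ell$ if $\ell\ne k$ and $a_{\ell k}>0$.

**Assumption 1 (Protocol).** *The graph of $A$ is strongly connected. Each $A(S)$ is left stochastic. Its $(\ell,k)$ entry is positive exactly when $\ell=k$, or when $k$ listens to $\ell$ and $\ell\notin S$.* ■

When $A$ has a positive diagonal, this covers both protocols of [4], namely moving the missing weights to the self-loops and renormalizing the columns. Let $\alpha$ be the smallest positive entry of the matrices $A(S)$.

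**Assumption 2 (Observation model).** *Initial beliefs are positive. For each $\theta\ne\theta^\star$, the divergences $d_k=D_{\rm KL}(L_k(\theta^\star)\|L_k(\theta))$ are finite and not all zero.* ■

Fix ratios $p\in(0,1)^K$, the smallest being $p_{\min}$. A *schedule* $(S_i)$ is *admissible* if

$$\limsup_{i\to\infty}\frac1i\,\big|\{t\le i:\ell\in S_t\}\big|\le p_\ell\quad\text{for all }\ell.\tag{4}$$

Both assumptions hold throughout, and schedules are deterministic until Section 6.

Fix $\theta\neq\theta^\star$. The *informed* agents are $Z=\{k:d_k>0\}$, and $d_{\min}=\min_{k\in Z}d_k$. We assume that $U=V\setminus Z$ is nonempty, since otherwise no cooperation is needed. The *components* of $U$ are the strongly connected components of the subgraph it induces.

For $C\subseteq U$, let $\partial C$ be the set of agents outside $C$ that have a listener in $C$. A vector $y\ge0$ *covers* a nonempty set $D\subseteq U$ if $y(\partial C)\ge1$ for every nonempty $C\subseteq D$. The all-ones vector is a cover, by strong connectivity. Linear programming duality gives

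$$\kappa(D)\triangleq\min_{y\text{ covers }D}\langle p,y\rangle=\max\Big\{\sum_C\lambda_C:\ \lambda\ge0,\ \sum_{C:\,\ell\in\partial C}\lambda_C\le p_\ell\ \text{ for all }\ell\Big\},\tag{5}$$

where $C$ ranges over the nonempty subsets of $D$. One may read $\lambda_C$ as a fraction of time during which $C$ hears nothing from outside. Our two parameters are

$$\kappa\triangleq\kappa(U),\qquad\kappa_\circ\triangleq\max_{D\text{ a component of }U}\kappa(D),\tag{6}$$

and they satisfy $0<\kappa_\circ\le\kappa$.

## 3. FLOW OF EVIDENCE

Introduce the log-ratios

$$\boldsymbol x_{k,i}=\log\frac{L_k(\boldsymbol\xi_{k,i}|\theta^\star)}{L_k(\boldsymbol\xi_{k,i}|\theta)},\qquad\boldsymbol\nu_{k,i}=\log\frac{\boldsymbol\mu_{k,i}(\theta^\star)}{\boldsymbol\mu_{k,i}(\theta)}.$$

The vector $\boldsymbol x_i$ has mean $d$ and vanishes on $U$. Since $\mathbb Ee^{-\boldsymbol x_{k,i}}\le1$ and $d$ is finite, $B\triangleq\mathbb E\|\boldsymbol x_i\|$ is finite. Steps (1)–(2) read $\boldsymbol\nu_i=A_i^\top(\boldsymbol\nu_{i-1}+\boldsymbol x_i)$, so

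$$\boldsymbol\nu_{k,i}=\langle w_1,\nu_0\rangle+\sum_{t=1}^i\langle w_t,\boldsymbol x_t\rangle,\qquad w_t\triangleq A_tA_{t+1}\cdots A_ie_k.\tag{7}$$

The vectors $w_t$ are the laws of a Markov chain, which we call the *walker*. It starts at $k$ and crosses rounds $i,i-1,\dots,1$, moving in round $t$ from $j$ to $\ell$ with probability $[A_t]_{\ell j}$. Its expected number of visits to $Z$ is

$$m_{k,i}\triangleq\sum_{t=1}^iw_t(Z).$$

Since $m_i=A_i^\top(m_{i-1}+\sum_{\ell\in Z}e_\ell)$, the quantity $\min_km_{k,i}$ is nondecreasing in $i$.

We measure the error by $\mathcal E_{k,i}=\mathbb E[(1+e^{\boldsymbol\nu_{k,i}})^{-1}]$ and $\mathcal E_i=\max_k\mathcal E_{k,i}$. The mean wrong belief $\mathbb E[1-\boldsymbol\mu_{k,i}(\theta^\star)]$ lies between the maximum and the sum of $\mathcal E_{k,i}$ over $\theta\ne\theta^\star$. It therefore suffices to study one $\theta$ at a time.

**Lemma 1 (Visits govern beliefs).** *There is $b>0$ such that, for every schedule,*

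$$\tfrac12e^{-\|\nu_0\|-Bm_{k,i}}\le\mathcal E_{k,i}\le e^{\|\nu_0\|-bm_{k,i}},\tag{8}$$

$$d_{\min}m_{k,i}-\|\nu_0\|\le\mathbb E\boldsymbol\nu_{k,i}\le\mathbb E|\boldsymbol\nu_{k,i}|\le Bm_{k,i}+\|\nu_0\|.\tag{9}$$

*Moreover, $(\boldsymbol\nu_{k,i}-\mathbb E\boldsymbol\nu_{k,i})/i\to0$ almost surely.*

*Proof.* Relation (9) follows from (7). The lower bound in (8) then follows from $(1+e^\nu)^{-1}\ge e^{-|\nu|}/2$ and Jensen's inequality.

For the upper bound, define $b$ by $e^{-b}=\max_{\ell\in Z}\mathbb Ee^{-\boldsymbol x_{\ell,t}/2}<1$. Hölder's inequality with weights $w_t$ gives $\mathbb Ee^{-\langle w_t,\boldsymbol x_t\rangle/2}\le e^{-bw_t(Z)}$. Now use $(1+e^\nu)^{-1}\le e^{-\nu/2}$ and independence over time.

For the last claim, split $\boldsymbol x_t$ according to whether $\|\boldsymbol x_t\|\le\Lambda$. The centered contribution of the bounded parts to (7) is $o(i)$ a.s., by Hoeffding's inequality and the Borel–Cantelli lemma. By the strong law, that of the other parts is at most $2i\,\mathbb E[\|\boldsymbol x_1\|;\|\boldsymbol x_1\|>\Lambda]+o(i)$ in absolute value. Let $\Lambda\to\infty$. ■

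Given a cover $y$, define the *surplus* of an interval $I$ of rounds by

$$\sigma_y(I)\triangleq\sum_{t\in I}\big(1-y(S_t)\big).$$

In a round of positive surplus, no boundary is entirely absent. However, such rounds may be far apart, and the progress made in one could be undone before the next. The following lemma rules this out, with a bound that does not depend on the length of $I$.

**Lemma 2 (Escape).** *Let $y$ cover $D$, and let $\gamma$ be its smallest positive entry. Put $J=K+\lceil2K/\gamma\rceil$ and $\varepsilon=\alpha^{K(J+1)}/K$. If $\sigma_y(I)\ge K$, then for any law of the walker on entering $I$, there is a round of $I$ at which it is outside $D$ with probability at least $\varepsilon$.*

*Proof.* Replace $I$ by a shortest subinterval with surplus at least $K$. Every subinterval of $I$ then has surplus greater than $-K$, because the parts before and after it each have surplus less than $K$.

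Number the rounds $1,\dots,n$ in the order the walker crosses them, and let $q_t$ be its law after $t$ steps. By Assumption 1,

$$q_t(k)\ge\alpha q_{t-1}(k),\qquad q_t(\ell)\ge\alpha q_{t-1}(k)\ \text{ if $k$ listens to $\ell\notin S_t$}.\tag{10}$$

Suppose the conclusion fails. Then

$(\ast)$ every agent with mass at least $\varepsilon/\alpha$ at some time $0\le t\le n$ belongs to $D$.

*Step 1. If $y_\ell>0$ and $\ell$ is absent in steps $r+1,\dots,r+J$, then some listener of $\ell$ has mass at least $\alpha^J/K$ at time $r+J$.*

Choose $v$ with $q_r(v)\ge1/K$. Set $C_r=\{v\}$ and $C_t=C_{t-1}\cup(\partial C_{t-1}\setminus S_t)$ for $r<t\le r+J$. By (10), each member of $C_t$ has mass at least $\alpha^{t-r}/K$ at time $t$. Hence $C_t\subseteq D$ by $(\ast)$.

Suppose $C_{r+J}$ contains no listener of $\ell$. Then $\ell\notin\partial C_t$ throughout. In a step where the set does not grow, $S_t\supseteq\partial C_{t-1}\cup\{\ell\}$, so $y(S_t)\ge1+\gamma$. The set grows fewer than $K$ times. These $J$ steps therefore have surplus at most $K-\gamma(J-K)\le-K$, a contradiction.

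*Step 2. Suppose $y_\ell>0$ and a listener of $\ell$ has mass at least $u$ at time $r$, where $u\le1/K$. If $t$ is the first step after $r$ in which $\ell$ is present, then $q_t(\ell)\ge\alpha^{J+1}u$.*

For $t-r\le J$, this follows from (10). Otherwise, apply Step 1 to steps $t-J,\dots,t-1$, and then use (10) once.

*Step 3.* Each step has surplus at most one, so there are steps $t_1<\dots<t_{K-1}$ of positive surplus. Put $t_0=0$. We construct sets $Q_j$ of $j+1$ agents, each of which has mass at least $\alpha^{j(J+1)}/K$ at some time up to $t_j$.

The set $Q_0$ consists of a heaviest agent at time $0$. Given $Q_{j-1}$, property $(\ast)$ yields $Q_{j-1}\subseteq D$, and hence

$$y(\partial Q_{j-1})\ge1>y(S_{t_j}).$$

So some $\ell\in\partial Q_{j-1}$ with $y_\ell>0$ is present in step $t_j$. By Step 2, we may take $Q_j=Q_{j-1}\cup\{\ell\}$.

Finally, $(\ast)$ gives $V=Q_{K-1}\subseteq D$, which contradicts $Z\ne\emptyset$. ■

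From now on, all covers are taken to be extreme points of the feasible sets in (5), and $\varepsilon$ is the smallest of their finitely many constants. Put $c_0=\varepsilon/(K+1)$. These constants depend on the graph, $Z$, and $\alpha$, but not on $p$.

**Lemma 3 (Guaranteed visits).** *The following hold from any entry position.*

*(a) If $y$ covers $U$, the expected number of visits to $Z$ during $I$ is at least $c_0\sigma_y(I)-\varepsilon$.*

*(b) Choose a cover of each component of $U$. If each of $K$ consecutive intervals has surplus at least $K$ for all these covers, the walker visits $Z$ during them with probability at least $\varepsilon^K$.*

*Proof.* (a) Cut $I$ greedily into $N$ intervals with surplus in $[K,K+1)$ and a remainder with surplus below $K$. Then $\sigma_y(I)<(N+1)(K+1)$. By Lemma 2, each of the $N$ intervals contributes at least $\varepsilon$.

(b) Call an interval successful in either of two cases: the walker enters it in $Z$ and stays for one step, or the walker enters it in a component and leaves that component. Given the past, this has probability at least $\varepsilon$, by Lemma 2 and $\alpha\ge\varepsilon$. A walker that remains in $U$ cannot re-enter a component, and there are fewer than $K$ components. Hence $K$ successes force a visit to $Z$. ■

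## 4. WORST-CASE SCHEDULES

To obstruct learning, we keep some uninformed set cut off at almost all times. Before that set is reconnected, its opinion is copied to the next one. Rotating the set spreads the absences over the network. In this section, rounds are listed in the order the walker crosses them, that is, backward in time.

Fix an integer $T\ge1$ and put $\rho=(1-\alpha)^T$. We use two kinds of blocks.

A *hold* of $C$ is a run of rounds with $S_t=\partial C$. A walker that enters it in $C$ stays in $C$.

For the second kind, let $H$ induce a strongly connected subgraph, and let $v\in H$. List $H$ as $u_1=v,u_2,\dots,u_{|H|}$, so that each $u_j$ with $j\ge2$ listens to an earlier agent. A *relay to $v$ within $H$* has stages $j=|H|,\dots,1$. Stage $j$ lasts $T$ rounds, in which only $u_j$ is present.

During stage $j$, a walker at a listener of $u_j$ moves to $u_j$ and stays there, except with probability at most $\rho$. Any other walker stands still. Thus a walker that enters in $H$ never leaves $H$. Barring the exceptions, downward induction shows that it begins stage $j$ at $v$ or at a listener of one of $u_1,\dots,u_j$. It therefore ends the relay at $v$ with probability at least $1-K\rho$.

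Now take $D\subseteq U$ and $M\ge K^2T$. A basic maximizer in (5) is supported on sets $C_1,\dots,C_r$ with $r\le K$. A *cycle for $D$* of length $M$ consists, for $j=1,\dots,r$, of a relay to a member of $C_j$ followed by a hold of $C_j$. The rounds not used by relays are shared among the holds in proportion to $\lambda_{C_j}$, with rounding errors less than one. The cycle is *open* if its relays are within $V$. It is *closed* if $D$ is a component and its relays are within $D$.

**Lemma 4 (Properties of cycles).**

*(a) In a cycle, agent $\ell$ is absent at most $Mp_\ell/\kappa(D)+2K^2T$ times.*

*(b) In an open cycle, from any entry position, the expected number of visits to $Z$ is at most $K^2T+K\rho M$. The walker ends the cycle in $D$ with probability at least $1-K\rho$.*

*(c) In a closed cycle, a walker entering in $D$ stays in $D$ throughout with probability at least $1-K^2\rho$.*

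*Proof.* The relays take at most $K^2T$ rounds. By the constraints in (5), agent $\ell$ is absent in at most $Mp_\ell/\kappa(D)+K$ rounds of the holds. This gives (a).

The walker can leave $C_j$ during its hold only if the preceding relay missed its target. This gives (b). A union bound over the relays gives (c). ■

We will often choose

$$T(M)=\lceil\alpha^{-1}\log M\rceil.\tag{11}$$

Then $\rho\le1/M$, and an open cycle of length at most $M$ contains at most $K^2T+K$ expected visits.

## 5. CONVERGENCE OF BELIEFS

We can now classify all absence ratios for the traditional strategy (1)–(2).

**Theorem 1 (Three regimes of learning).**

*(i) If $\kappa<1$, then under every admissible schedule, $\mathcal E_i$ decays exponentially and, for all $k$,*

$$\liminf_{i\to\infty}\frac1i\boldsymbol\nu_{k,i}\ge c_0d_{\min}(1-\kappa)\quad\text{a.s.}\tag{12}$$

*(ii) If $\kappa_\circ<1\le\kappa$, there is $c>0$ such that every admissible schedule has $\mathcal E_i\le i^{-c}$ for large $i$. For each $\zeta>0$, some admissible schedule has $\mathcal E_i\ge\exp(-(\log i)^{2+\zeta})$ for large $i$.*

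*(iii) If $\kappa_\circ\ge1$, let $D$ be a component with $\kappa(D)\ge1$. There is an admissible schedule under which $\inf_i\mathcal E_i>0$ and, almost surely, no $k\in D$ satisfies $\boldsymbol\mu_{k,i}(\theta^\star)\to1$.*

*Proof.* (i) For an optimal cover $y$ of $U$, condition (4) gives $\liminf_i\sigma_y([1,i])/i\ge1-\kappa$. By Lemma 3(a),

$$\liminf_{i\to\infty}\frac{m_{k,i}}i\ge c_0(1-\kappa).\tag{13}$$

Now apply Lemma 1.

(ii) Put $\eta=(1-\kappa_\circ)/3$, and take an optimal cover of each component. For large $t$, each of these covers satisfies $\sum_{s\le t}y(S_s)\le(\kappa_\circ+\eta)t$. The interval $(\lfloor\eta t\rfloor,t]$ then has surplus at least $\eta t\ge K$. Iterating $t\mapsto\lfloor\eta t\rfloor$ from $t=i$ produces at least $\log i/\log(2/\eta)-O(1)$ consecutive intervals of this kind. By Lemma 3(b), $m_{k,i}$ is eventually at least a fixed multiple of $\log i$. The first claim follows from (8).

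For the second claim, choose $\beta\in(0,1)$ with $1/\beta<1+\zeta$. Concatenate open cycles for $U$, with lengths $M_j=\lceil\exp((j+j_0)^\beta)\rceil$ and parameters $T_j=T(M_j)$. Here $j_0$ is large enough that $M_j\ge K^2T_j$ for all $j$. Let $\tau_j=M_1+\dots+M_j$. Since $T_j/M_j\to0$, $M_j/\tau_{j-1}\to0$, and $\kappa\ge1$, Lemma 4(a) shows that the schedule is admissible.

Lemma 4(b) gives $m_{k,\tau_j}=O(j^{1+\beta})$. If $\tau_{j-1}<i\le\tau_j$, then $j=O((\log i)^{1/\beta})$. By monotonicity, $\min_km_{k,i}=O((\log i)^{1+1/\beta})$, and (8) applies.

(iii) Concatenate closed cycles for $D$ with $T_j=j$ and $M_j=K^2j^2$, and define $\tau_j$ as before. The schedule is admissible for the same reason. Start the walker at $k\in D$ at the end of any cycle. It first leaves $D$ during cycle $j$ with probability at most $K^2(1-\alpha)^j$, and in that case it makes at most $\tau_j$ visits to $Z$. Therefore

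$$\sup_nm_{k,\tau_n}\le K^2\sum_{j\ge1}(1-\alpha)^j\tau_j<\infty.$$

Monotonicity and (8) give $\inf_i\mathcal E_i>0$. By (9) and Fatou's lemma, $\liminf_n|\boldsymbol\nu_{k,\tau_n}|<\infty$ a.s. This excludes $\boldsymbol\mu_{k,i}(\theta^\star)\to1$. ■

These schedules use ever longer absences, but the same thresholds appear when absences are bounded. Divide time into *months* of $M$ rounds, and allow agent $\ell$ at most $p_\ell M$ absences in every month. Let $R_M$ be the infimum, over such schedules and over $k$, of $\liminf_i\boldsymbol\nu_{k,i}/i$. By Lemma 1, this lower limit is deterministic. Let $\pi$ be the Perron probability vector of $A$, so that $\langle\pi,d\rangle$ is the synchronous rate.

**Theorem 2 (Monthly absence ratios).** *As $M\to\infty$,*

$$c_0d_{\min}(1-\kappa)^+\le R_M\le\langle\pi,d\rangle(1-\kappa)^++O\Big(\frac{\log M}M\Big).\tag{14}$$

*If $\kappa_\circ<1$, then $R_M=\Omega(1/M)$. If $\kappa_\circ>1$, then $R_M=e^{-\Theta(M)}$.*

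*Proof.* The lower bound in (14) follows from (9) and (12). If $\kappa_\circ<1$, each month has surplus at least $(1-\kappa_\circ)M$ for the optimal cover of every component. Lemma 3(b) then gives $R_M\ge d_{\min}\varepsilon^K/(KM)$ for large $M$.

For the upper bound in (14), take $T=T(M)$. Let each month contain an open cycle for $U$ of length

$$M'=\big\lfloor\min\{1,\kappa\}\,(M-2K^2T/p_{\min})\big\rfloor,$$

with no absences in the other rounds. Lemma 4(a) verifies the monthly constraints. The cycle contributes $O(\log M)$ to the mean of (7). Since $A$ is primitive, the other rounds contribute $(M-M')\langle\pi,d\rangle+O(1)$. Finally, $M-M'=(1-\kappa)^+M+O(\log M)$.

Suppose now that a component has $\kappa(D)>1$. Choose

$$T=\Big\lfloor\frac{Mp_{\min}}{2K^2}\Big(1-\frac1{\kappa(D)}\Big)\Big\rfloor,\qquad N=\lceil\rho^{-1/2}\rceil.$$

Every cycle for $D$ of length $M$ then meets the monthly constraints. Use a periodic schedule in which the walker crosses one open cycle and then $N-1$ closed ones. By Lemma 4, it stays in $D$ during all the closed cycles with probability at least $1-NK^2\rho$. The expected fraction of rounds spent in $Z$ is at most $1/N+NK^2\rho=e^{-\Omega(M)}$.

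The matching lower bound is the standard one of [6]. Every agent is present at least once a month, so the walker reaches $Z$ within $K$ months with probability at least $\alpha^{KM}$. ■

We turn to the adaptive strategy (2)–(3), whose log-ratios we denote by $\boldsymbol\nu^{(\delta)}_{k,i}$. Under i.i.d. absences, they concentrate around a positive constant as $\delta\to0$ [4]. For $h>0$, define

$$F_k(h,\delta)\triangleq\sup_{\text{admissible schedules}}\ \limsup_{N\to\infty}\frac1N\sum_{i=1}^N\mathbb P\big(\boldsymbol\nu^{(\delta)}_{k,i}\le h\big).$$

This is the worst-case fraction of time during which agent $k$ fails to favor the truth by a margin $h$.

**Theorem 3 (Adaptive social learning).** *For every agent $k$, informed or not,*

$$\lim_{h\downarrow0}\,\liminf_{\delta\to0}F_k(h,\delta)=\lim_{h\downarrow0}\,\limsup_{\delta\to0}F_k(h,\delta)=\min\{1,\kappa\}.\tag{15}$$

*Proof.* The counterpart of (7) is

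$$\boldsymbol\nu^{(\delta)}_{k,i}=(1-\delta)^i\langle w_1,\nu_0\rangle+\delta\sum_{t=1}^i(1-\delta)^{i-t}\langle w_t,\boldsymbol x_t\rangle.\tag{16}$$

Truncating at $\Lambda$ and bounding the variance of the bounded part gives

$$\mathbb E\big|\boldsymbol\nu^{(\delta)}_{k,i}-\mathbb E\boldsymbol\nu^{(\delta)}_{k,i}\big|\le\Lambda\sqrt\delta+2\,\mathbb E[\|\boldsymbol x_1\|;\|\boldsymbol x_1\|>\Lambda].$$

The fluctuations therefore vanish as $\delta\to0$, uniformly in $i$ and in the schedule. It remains to bound the mean.

*Upper bound.* Take an optimal cover $y$ of $U$, a number $\eta\in(0,1)$, and $n=\lceil1/\delta\rceil$. Call $i\ge n$ *good* if $\sigma_y((i-n,i])\ge\eta n$. Any other $i\ge n$ satisfies $\sum_{i-n<t\le i}y(S_t)>(1-\eta)n$. Each round belongs to at most $n$ of these intervals. By (4), the rounds that are not good have upper density at most $\kappa/(1-\eta)$.

For good $i$, Lemma 3(a) gives

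$$\mathbb E\boldsymbol\nu^{(\delta)}_{k,i}\ge d_{\min}\,\delta(1-\delta)^n(c_0\eta n-\varepsilon)-(1-\delta)^i\|\nu_0\|.$$

The last term vanishes as $i\to\infty$, and the first tends to $d_{\min}c_0\eta/e$ as $\delta\to0$. For $h$ below this value, $\limsup_{\delta\to0}F_k(h,\delta)\le\kappa/(1-\eta)$. Since $\eta$ is arbitrary and $F_k\le1$, the upper bound follows.

*Lower bound.* Fix $h>0$ and $0<f<\min\{1,\kappa\}$. Choose $M$ so large that, with $T=T(M)$,

$$B(K^2T+K)<hM,\qquad f\Big(\frac{p_\ell}\kappa+\frac{2K^2T}M\Big)\le p_\ell\quad\text{for all }\ell.$$

Let each period contain $N=\lceil\delta^{-3}\rceil$ consecutive open cycles for $U$ of length $M$. Pad it to length $\lceil NM/f\rceil$ with rounds that have no absences. This schedule is admissible.

Suppose $i$ lies in a cycle that is preceded, within its period, by $j\ge\delta^{-2}$ complete cycles. Splitting (16) at the cycle boundaries gives

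$$\mathbb E\boldsymbol\nu^{(\delta)}_{k,i}\le B\delta M+\frac{B\delta(K^2T+K)}{1-(1-\delta)^M}+(B+\|\nu_0\|)(1-\delta)^{jM}.$$

As $\delta\to0$, the right side tends to $B(K^2T+K)/M<h$, and the density of these rounds tends to $f$. ■

## 6. CONTENT-DEPENDENT ABSENCES

Absences may also depend on the data, as when a platform selects which posts to show. We now allow any random schedule that satisfies (4) almost surely, and return to (1)–(2).

**Theorem 4 (Selective silence).**

*(a) Under every such schedule, for all $k$,*

$$\liminf_{i\to\infty}\frac1i\boldsymbol\nu_{k,i}\ge c_0(1-\kappa)^+-\sum_{\ell\in Z}\mathbb E(1-\boldsymbol x_{\ell,1})^+\quad\text{a.s.}\tag{17}$$

*(b) Suppose $\kappa>1$, some $v\in U$ and $z\in Z$ listen to each other, and $\mathbb P(\boldsymbol x_{z,1}<0)>0$. Then there is an admissible schedule, depending only on time and the current intermediate beliefs, under which $\limsup_i\boldsymbol\nu_{k,i}/i<0$ a.s. for all $k$.*

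Consider an undirected graph whose informed agents observe binary symmetric signals. The sum in (17) vanishes as the noise tends to zero. So when $\kappa<1$, sufficiently accurate signals protect the network. When $\kappa>1$, any positive noise allows every belief in the truth to be driven to zero.

*Proof.* (a) Relations (7) and (13) hold for each realization. Insert $\boldsymbol x_{\ell,t}\ge1-(1-\boldsymbol x_{\ell,t})^+$ for $\ell\in Z$, and apply the strong law.

(b) In a *selective round*, the only agent present is whichever of $v,z$ has the smaller log-ratio after step (1), with ties going to $v$. If these log-ratios are $s_v,s_z$, then step (2) turns them into

$$\min\{s_v,(1-a)s_v+as_z\},\qquad\min\{s_z,(1-a')s_z+a's_v\},\tag{18}$$

for fixed $a,a'\in[\alpha,1-\alpha]$. This map is monotone and commutes with adding a constant. Let $\boldsymbol G\ge0$ be the total decrease of $\boldsymbol\nu_v$ over $n$ selective rounds, when both agents start at zero.

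We first show that $\mathbb E\boldsymbol G=\Omega(n)$. The gap $\boldsymbol g_t=\boldsymbol\nu_{z,t}-\boldsymbol\nu_{v,t}$ satisfies

$$\boldsymbol g_t^+\le(1-\alpha)(\boldsymbol g_{t-1}+\boldsymbol x_{z,t})^+,$$

so $\mathbb E\boldsymbol g_t^+\le B/\alpha$. Round $t$ lowers $\boldsymbol\nu_v$ by at least $\alpha(\boldsymbol g_{t-1}+\boldsymbol x_{z,t})^-$.

Choose $u>0$ with $q=\mathbb P(\boldsymbol x_{z,1}\le-u)>0$, and put $r=1+\lceil2B/(\alpha u)\rceil$. With probability at least $q^r/2$, a given block of $r$ rounds starts with gap at most $2B/\alpha$ and has $\boldsymbol x_{z,t}\le-u$ throughout. The gap is then nonpositive after $r-1$ rounds, and the last round lowers $\boldsymbol\nu_v$ by at least $\alpha u$. Hence $\mathbb E\boldsymbol G\ge\lfloor n/r\rfloor\alpha uq^r/2$.

Now fix $0<\eta<p_{\min}(1-1/\kappa)$ and $T=T(M)$. In chronological order, each period consists of $n=\lfloor\eta M\rfloor$ selective rounds, a relay to $v$ within $V$, and an open cycle for $U$ of length $M$. Agent $\ell$ is absent at most $n+Mp_\ell/\kappa+3K^2T$ times per period. For large $M$, this is at most $p_\ell M$.

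Let $\boldsymbol\Xi$ be the largest log-ratio at the start of a period. After the selective rounds, every log-ratio is at most $\boldsymbol\Xi+\sum_{\rm selective}\|\boldsymbol x_t\|$. By the monotonicity of (18), that of $v$ is at most $\boldsymbol\Xi-\boldsymbol G$.

A walker started at the end of the period finishes the relay at $v$ with probability at least $1-K/M$. Write $w_t^{(k)}$ for its law when it starts at $k$. By (7), the largest log-ratio at the end of the period is at most $\boldsymbol\Xi+\boldsymbol Y$, where

$$\boldsymbol Y=-\Big(1-\frac KM\Big)\boldsymbol G+\frac KM\sum_{\rm selective}\|\boldsymbol x_t\|+\sum_k\ \sum_{\rm other\ rounds}w^{(k)}_t(Z)\,\|\boldsymbol x_t\|.$$

The three terms have means $-\Omega(M)$, $O(1)$, and $O(\log M)$. So $\mathbb E\boldsymbol Y<0$ for large $M$.

The variable $\boldsymbol Y$ depends only on the observations of its own period, so its copies are i.i.d. The strong law proves the claim at the ends of periods. Within the $j$-th period, the maximum rises by at most the sum of $\|\boldsymbol x_t\|$ over that period, which is $o(j)$ a.s. ■

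## 7. EXAMPLES

By the max-flow min-cut theorem, $y$ covers $D$ exactly when a unit flow can be sent from $V\setminus D$ to each $k\in D$ separately, with at most $y_\ell$ leaving each agent $\ell$. Thus (5) is the lossless wireless multicast program of [13, Eq. (16)], with prices $p_\ell$. In particular, $\kappa$ and $\kappa_\circ$ can be computed in polynomial time. In the examples below, all ratios equal a common value $p$.

**Sparse graphs.** If no agent has more than $\Delta$ listeners, then

$$p|D|/\Delta\le\kappa(D)\le p|D|.$$

For the lower bound, give each singleton the weight $p/\Delta$ in (5). For the upper bound, choose for each $k\in D$ the next agent on a shortest listening path to $Z$. The indicator of the chosen agents covers $D$, as one sees by considering a member of $C$ closest to $Z$. Hence the critical ratio for exponential learning lies between $1/|U|$ and $\Delta/|U|$.

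**Trees.** Take an undirected tree whose root is the only informed agent. Then $\kappa$ is $p$ times the number of agents with children. The indicator of those agents is a cover. Conversely, each of them is the entire boundary of a child's subtree, to which we assign weight $p$. The same argument applies to each branch.

A path of five agents with an informed center thus has $\kappa=3p$ and $\kappa_\circ=2p$. It passes through all three regimes of Theorem 1, with transitions at $p=1/3$ and $p=1/2$.

**Rings.** Take an undirected ring with $K\ge5$, one informed agent $z$, and the others numbered $1,\dots,n=K-1$ in order. Then

$$\kappa=\kappa_\circ=p\,(K+1)/2.$$

Every boundary contains $z$ or two uninformed agents, so setting $y_z=1$ and all other entries to $1/2$ gives a cover. For a matching solution of the maximization, give weight $p$ to $U$. Give weight $p/2$ to each of $\{2\},\dots,\{n-1\}$, and to each of the arcs $\{2,\dots,n-2\}$ and $\{3,\dots,n-1\}$. Each uninformed agent lies in exactly two of these $n$ boundaries. Learning can therefore be prevented exactly when $p\ge2/(K+1)$, which is 2% for $K=99$.

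**The role of listening.** Suppose instead that $A$ is symmetric and that absent agents also ignore their neighbors, with missing weights moved to the self-loops. All matrices are then doubly stochastic. Monthly ratios below $1/2$ leave every link usable once a month, so the walker's law converges geometrically to the uniform law [6, Lemmas 1–2]. By (7), the full synchronous rate is retained for every $K$ and $M$. The small thresholds above are thus due to listening while absent.

Some finer questions remain open. We have not optimized $c_0$, or closed the gap between $\log i$ and $(\log i)^{2+\zeta}$ in Theorem 1(ii). Theorem 2 does not determine the order of $R_M$ at $\kappa_\circ=1$, and Theorem 4 does not settle the case $\kappa=1$.
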